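# Sharp Orders for the Conformal Approximation of Convex Functions by Finite Elements on Fixed Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract :** We approximate convex functions on $\mathbb R^d$, $d\ge2$, over a bounded convex domain, by convex piecewise polynomials of degree $k\ge2$ on a mesh fixed in advance. On uniformly refined planar triangulations and on Freudenthal meshes of size $h$, the worst uniform error has the exact order $h^{(k-1)/(k+1)}$ for Lipschitz functions, and its square for $C^{1,1}$ functions. We prove that no partition into $h^{-d}$ convex cells, however graded or anisotropic, improves these exponents. The only exception is that of quadratic elements in the plane, where the best Lipschitz exponent is $1/2$ instead of $1/3$. We also prove that no space of bounded local dimension, polynomial or not, gives a conformal approximation of first order for Lipschitz convex functions.

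**Keywords :** convexity, finite elements, conformal approximation, order of convergence, locking

**AMS Classification Codes :** 41A25, 41A29, 65N30, 65K10, 26B25

## 1 Introduction

We are concerned with the minimization of a functional $J$ over a set $K$ of convex functions on a bounded open convex set $\Omega\subset\mathbb R^d$. The model is the monopolist's problem of Rochet and Choné [14], which has the form

$$J(u)=\int_\Omega\Big(\tfrac12\nabla u\cdot G\nabla u-F\cdot\nabla u+fu\Big)dx,\qquad K=\{u\in H^1(\Omega)\text{ convex},\ u\ge0,\ \partial_iu\ge0\}.\tag{1}$$

Here $G$ is a symmetric positive definite matrix, $F$ is Lipschitz and $f$ is bounded. A discretization is *conformal* when the discrete functions are themselves convex.

Choné and Le Meur [8] discovered that conformal $P_1$ Finite Elements (FE) fail to converge on the usual meshes, and they conjectured the same for $P_2$. Much of the later work turned to non-conformal or adaptive methods [2, 7, 11, 12]. Wachsmuth [16] then proved that conformal elements of degree $k\ge2$ do converge, under an assumption on the meshes. It remains to know how much accuracy conformity costs, and whether a well designed mesh or a different element avoids this cost.

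We show that the obstruction of [8] is present at every degree, as a loss of order. The table gives the exact exponent of $h$ in the worst error of best approximation, on uniformly refined planar triangulations and on Freudenthal meshes in any dimension. The functions to be approximated are convex on $\mathbb R^d$.

| Regularity | Norm | Unconstrained $P_k$ | Convex $P_k$ | Convex $P_2$ |
|---|---|---|---|---|
| Lipschitz | $L^\infty$ | $1$ | $(k-1)/(k+1)$ | $1/3$ |
| $C^{1,1}$ | $L^p$ | $2$ | $2(k-1)/(k+1)$ | $2/3$ |
| $C^{1,1}$ | $H^1$ | $1$ | $(k-1)/k$ | $1/2$ |
| $W^{k+1,\infty}$ | $L^p$ | $k+1$ | $k-1$ | $1$ |
| $W^{k+1,\infty}$ | $H^1$ | $k$ | $k-1$ | $1$ |

For $k=1$ the exponents of the fourth column vanish, in agreement with [8].

Our main result (Theorem 8) is that these exponents are not an artefact of structured meshes. If $k\ge2$ and $(d,k)\ne(2,2)$, no partition into $N=h^{-d}$ convex cells improves them, provided it is chosen before the function. No shape regularity is assumed, and the upper and lower bounds agree up to a factor $e^{C\sqrt{\log N}}$.

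The case $d=k=2$ is a true exception. There the best exponents in the first two rows are $1/2$ and $1$ (Theorem 11). Finally, some loss of order occurs for every space of bounded local dimension (Theorem 12).

Section 2 gives the upper bounds. Section 3 describes the obstruction on meshes which avoid a direction, and applies it to (1). Section 4 treats arbitrary meshes. Section 5 deals with general local spaces and comments on earlier work, and Section 6 concludes.

## 2 Conformal approximation of degree $k$

### 2.1 Generalities

A *partition* $\mathcal T$ is a finite family of disjoint open convex subsets of $\Omega$, called cells, whose closures cover $\overline\Omega$. We write $P_k(\mathcal T)$ for the continuous functions which are polynomials of total degree at most $k$ on each cell, and $\mathcal C$ for the convex functions on $\Omega$. We set

$$\mathcal C_s=\{u:\mathbb R^d\to\mathbb R\text{ convex},\ \|\nabla^su\|_\infty\le1\}.$$

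Every $1$-Lipschitz convex function on $\Omega$ extends to an element of $\mathcal C_1$, namely the supremum of its supporting affine functions.

Throughout, $d\ge2$, and $k\ge2$ unless otherwise stated. We fix $(s,m,p)$ in one of the following two cases:

- $s=1$, $m=0$, $p=\infty$;
- $s\in\{2,k+1\}$, $m\in\{0,1\}$, $1\le p\le\infty$.

The quantity under study and the expected exponent are

$$E(\mathcal T)=\sup_{u\in\mathcal C_s}\ \inf_{v\in\mathcal C\cap P_k(\mathcal T)}\|u-v\|_{W^{m,p}(\Omega)},\qquad r=\frac{(s-m)(k-1)}{k+1-m}.$$

A family $\mathcal T_h$ of face-to-face simplicial meshes is *regular* if each simplex has diameter at most $Ch$ and contains a ball of radius $ch$. The *Freudenthal mesh* of a cube is cut out by the hyperplanes $x_i\in h\mathbb Z$ and $x_i-x_j\in h\mathbb Z$.

The positive constants $c,C$ may depend on $\Omega,d,k$ and on the constants in the assumptions, but not on $h$ or $N$.

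The *jump* of $v$ across a facet is the sum of its two inward normal derivatives. By Green's formula, as in [8, Lemma 3], a function of $P_k(\mathcal T_h)$ is convex if its jumps are nonnegative and its Hessian is positive semidefinite in each cell.

### 2.2 An upper bound

**LEMMA 1** *Let $\mathcal T_h$ be a regular family in dimension two, or the Freudenthal family in any dimension. There are $w_h\in P_2(\mathcal T_h)$, bounded in $W^{1,\infty}$, with $|\nabla^2w_h|\le C$ in each cell and with all jumps at least $ch$.*

**Proof of Lemma 1.** In dimension two, let $\lambda_i$ be the hat function of the node $x_i$, and take
$$w_h=h\sum_{\text{edges }ij}|x_i-x_j|\,\lambda_i\lambda_j .$$
The upper bounds follow from regularity.

Let a triangle have angle $\theta$ at $x_i$. At this point, the derivative of $w_h$ along each of the two edges equals $h$. Its inward normal derivative on either edge is therefore $h\tan(\theta/2)$. So the jump is at least $ch$ at both ends of each interior edge, and it is affine along the edge.

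For the Freudenthal mesh, let $\beta$ be $1$-periodic and equal to $t(1-t)$ on $[0,1]$. Take $w_h=h^2\sum_\ell\beta(\ell(x)/h)$, where $\ell$ runs over the forms $x_i$ and $x_i-x_j$, $i<j$. □

**THEOREM 2** *On the meshes of Lemma 1, $E(\mathcal T_h)\le Ch^r$ for $h\le1$.*

**Proof of Theorem 2.** Let $g$ be convex with $|\nabla^{k+1}g|\le A$. Its Lagrange interpolant satisfies $|\nabla^j(g-I_hg)|\le CAh^{k+1-j}$ in each cell, for $j\le2$. Thus the Hessian of $I_hg$ is at least $-CAh^{k-1}\mathrm{Id}$, and its jumps are at least $-CAh^k$.

Choose $C_2$ such that $\nabla^2(w_h+C_2|x|^2)\ge\mathrm{Id}$ in each cell. For $C_1$ large enough,
$$v=I_hg+C_1Ah^{k-1}(w_h+C_2|x|^2)\ \text{ is convex, and }\ \|v-g\|_{W^{1,\infty}}\le CAh^{k-1}.\tag{2}$$

If $s=k+1$, take $g=u$. If $s\le2$, let $g$ be the convolution of $u$ with an even nonnegative mollifier of radius $\rho$. Then $g$ is convex, $\|u-g\|_{W^{m,\infty}}\le C\rho^{s-m}$, and we may take $A=C\rho^{s-k-1}$. The choice $\rho^{k+1-m}=h^{k-1}$ gives the result. □

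## 3 The geometrical obstruction at degree $k$

Suppose that a convex function $v$ is close to a function of one linear form. Convexity forces $v$ to be almost affine along the level hyperplanes, even at the scale of the mesh. The polynomial identities which hold inside the cells can then be transported along these hyperplanes, across the facets.

### 3.1 Transport of finite differences

After a similarity, which only changes constants, we assume that $\Omega$ contains the ball $\mathbf B$ of centre $0$ and radius $10d$. Put $n=d-1$ and write $x=(x_1,y)$ with $y\in\mathbb R^n$. For a slope $a\in[0,1]^n$, set
$$t_a(x)=x_1-a\cdot y,\qquad\sigma_az=(a\cdot z,z),\qquad S_a(I,R)=\{x:\ t_a(x)\in I,\ |y|\le R\}.$$
Translations by $\sigma_az$ preserve $t_a$.

Let $\Delta_Dv(x)=v(x+De_1)-v(x)$. For an integer $L\ge1$, $\Delta_{LD}$ is a sum of $L$ translates of $\Delta_D$. Hence
$$\Delta_{LD}^{k+1}v(x)=\sum_{i=0}^{(k+1)(L-1)}c_i\,\Delta_D^{k+1}v(x+iDe_1),\qquad c_i\ge0,\quad\sum_i c_i=L^{k+1}.\tag{3}$$

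Fix a smooth function $\chi(y)\ge0$, equal to $1$ for $|y|\le3$ and to $0$ for $|y|\ge4$. For $v\in\mathcal C$ and an interval $I\subset[-1,2]$, define
$$\omega_X(x)=\sup_{|z|\le X}\big[v(x+\sigma_az)+v(x-\sigma_az)-2v(x)\big],$$
$$\Phi_a(v;I)=\int_{S_a(I,4)}v(x)\operatorname{tr}\nabla^2\chi(y)\,dx .$$
The linear form $\Phi_a$ vanishes on functions of $t_a$. Therefore
$$\Phi_a(v;I)\le C\|v-u\|_{L^1(S_a(I,4))}\quad\text{whenever }u=\phi(t_a)\text{ on }\mathbf B.\tag{4}$$

**LEMMA 3** *If $v\in\mathcal C$ and $X\le1/n$, then $\displaystyle\int_{S_a(I,2)}\omega_X\le CX^2\,\Phi_a(v;I)$.*

**Proof of Lemma 3.** Fix $t\in I$ and let $g(y)=v(te_1+\sigma_ay)$. The second difference $g(y+z)+g(y-z)-2g(y)$ is nonnegative, even and convex in $z$. For $|z|\le X$ it is thus bounded by the sum of the $n$ second differences of step $nX$ along the coordinate axes.

The integral of the $i$-th one over $|y|\le2$ is at most $(nX)^2$ times the mass of the measure $\partial_{ii}g$ on $|y|\le3$. The sum of these masses is at most $\int g\operatorname{tr}\nabla^2\chi$. It remains to integrate in $t$. □

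Fix a smooth even probability density $\psi$ supported in the unit ball of $\mathbb R^n$, and set
$$A_{a,X}g(x)=\int g(x+X\sigma_az)\,\psi(z)\,dz .$$

**LEMMA 4** *Let $k,L\ge1$ be integers, and put $I'=I+[0,(k+1)(L-1)D]$ and $I^*=I+[0,(k+1)LD]$. Assume $I^*\subset[-1,2]$, $X\le1/n$ and $R+X\le2$. Let $B,B'$ be Borel sets such that*
$$A_{a,X}1_B(x+\lambda e_1)\le\tfrac14\qquad\text{for }0\le\lambda\le(k+1)LD\tag{5}$$
*at every $x\in S_a(I,R)\setminus B'$. Then, for all $v\in\mathcal C$,*
$$\int_{S_a(I,R)\setminus B'}|\Delta_{LD}^{k+1}v|\le L^{k+1}\Big(2\int_{S_a(I',R+X)\setminus B}|\Delta_D^{k+1}v|+CX^2\,\Phi_a(v;I^*)\Big).$$

**Proof of Lemma 4.** Let $g=\Delta_D^{k+1}v$. For $|z|\le1$,
$$|g(x)|\le\tfrac12|g(x+X\sigma_az)|+\tfrac12|g(x-X\sigma_az)|+C\sum_{l=0}^{k+1}\omega_X(x+lDe_1).$$
Suppose that $A_{a,X}1_B(x)\le1/4$. The set of $z$ for which both points $x\pm X\sigma_az$ avoid $B$ is symmetric and has $\psi$-measure at least $1/2$. Averaging over this set gives
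$$|g(x)|\le2A_{a,X}(1_{B^c}|g|)(x)+C\sum_{l=0}^{k+1}\omega_X(x+lDe_1).$$
By (5), this bound applies to each term of (3). We integrate over $S_a(I,R)\setminus B'$ and use Lemma 3. □

Our lower bounds for $E$ all come from an inequality of the following form, where $\rho\le1/(k+1)$:
$$\int_{S_a(I,1)\setminus B}|\Delta_\rho^{k+1}v|\le\Gamma\rho^{k+1}h^{1-k}\,\Phi_a\big(v;I+[0,(k+1)\rho]\big).\tag{6}$$
It is required for all intervals $I\subset[-1,1]$ and all $v\in\mathcal C\cap P_k(\mathcal T)$.

**LEMMA 5** *Assume that (6) holds for some slope $a$, with $|B|\le\frac18|S_a([-1,1],1)|$ and $\Gamma\rho^{k+1-m}=h^{k-1}$. Then $E(\mathcal T)\ge c\rho^{s-m}$.*

**Proof of Lemma 5.** The factor in front of $\Phi_a$ in (6) equals $\rho^m$.

Let first $s\ge2$. Take $u=\rho^s\phi(t_a/\rho)$ with $\phi(t)=\pi^2t^2/2+\cos\pi t$. Then $cu\in\mathcal C_s$ and $|\Delta_\rho^{k+1}u|=2^{k+1}\rho^s|\cos(\pi t_a/\rho)|$. This is at least $\rho^s$ on at least half of $S_a([-1,1],1)$.

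The integral of $|\Delta_\rho^{k+1}(u-v)|$ over $S_a([-1,1],1)$ is at most $C\rho^m\|u-v\|_{W^{m,1}}$. With (6) and (4) we obtain
$$c\rho^s\le C\rho^m\|u-v\|_{W^{m,1}} .$$

Let now $s=1$. There is an interval $I=[b-\rho,b-\rho/2]\subset[-1,1]$ such that $B$ covers at most half of $S_a(I,1)$. Take $u=|t_a-b|=(t_a-b)+2(b-t_a)_+$.

On $S_a(I,1)$ we have $|\Delta_\rho^{k+1}u|=2(b-t_a)\ge\rho$. All the sets involved in (6) and (4) have measure $O(\rho)$. Hence $c\rho^2\le C\rho\|u-v\|_\infty$. □

### 3.2 Meshes which avoid a direction

We say that a regular family *avoids* the unit vector $e$ in a ball if, for some $\theta\in(0,\pi/2)$, the unit normals $\nu$ of all facets meeting this ball satisfy $|\nu\cdot e|\le\cos\theta$.

A family with finitely many normals avoids almost every $e$. This covers the Freudenthal meshes and the repeated subdivision of any planar triangulation into four similar triangles.

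**THEOREM 6** *Let a regular family avoid $e$ in some ball contained in $\Omega$, and let $h$ be small.*

1. *We have $E(\mathcal T_h)\ge ch^r$.*
2. *Let $k\ge1$. Suppose that $u\in\mathcal C$ equals $\phi(e\cdot x)$ in this ball, and is not a polynomial of degree at most $k$ there. Then $\|u-v\|_{L^1}\ge c(u)h^{k-1}$ for all $v\in\mathcal C\cap P_k(\mathcal T_h)$.*

**Proof of Theorem 6.** We may assume that the ball is $\mathbf B$ and that $e=e_1$. We take $a=0$. Let $B_0$ be the set of points within $(k+1)D$ of a facet. Outside $B_0$ we have $\Delta_D^{k+1}v=0$.

A ball of radius $2h$ meets a bounded number of facets. Each of them makes an angle at least $\theta$ with the hyperplanes $x_1=\mathrm{const}$. So there is $\kappa\in(0,1)$ such that, for $D\le\kappa h$,
$$A_{0,h}1_{B_0}\le\frac{CD}{h\sin\theta}\le\frac14\quad\text{on }S_0([-1,2],1).$$

Given $h\le\rho\le1/(k+1)$, write $\rho=LD$ with $L$ an integer and $\kappa h/2\le D\le\kappa h$. Apply Lemma 4 to $B_0$, with $X=h$ and $B'=\emptyset$. This gives (6) with $B=\emptyset$ and $\Gamma=C$. Lemma 5 yields the first assertion.

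For the second one, we first shrink and move the ball so that $u$ is not a polynomial of degree at most $k$ in any neighbourhood of its centre. There is then a fixed $\rho\le1/(k+1)$ for which $\Delta_\rho^{k+1}u$ does not vanish identically on $S_0([-1,1],1)$. Indeed, otherwise $\phi^{(k+1)}$ would be zero on $(-1,1)$ as a distribution. Now (6) and (4) give $c(u)\le C(1+h^{1-k})\|u-v\|_{L^1}$. □

For $k=1$, the second assertion is a non-convergence result of the kind found in [8]. Its hypothesis is natural in economics: the solution described in [8, 14] depends only on $x_1+x_2$ in a strip.

### 3.3 Consequences for the variational problem

Let $u$ minimize (1), and set
$$\gamma_h=\inf\{J(v):v\in K\cap P_k(\mathcal T_h)\}-J(u).$$
Since $K$ is convex, any discrete minimizer $u_h$ satisfies $\|\nabla(u_h-u)\|_{L^2}^2\le C\gamma_h$.

**THEOREM 7**

1. *Let the meshes be those of Lemma 1, and let $s\in\{1,2,k+1\}$. Assume that $u$ extends to a positive multiple of an element of $\mathcal C_s$ which is nondecreasing in each variable. For $s=1$, this only means that $u$ is Lipschitz. Then $\gamma_h\le C(u,J)\,h^{s(k-1)/(k+1)}$.*
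2. *Let the meshes be those of Theorem 6. There are smooth data $F$, with $f=0$ and a smooth minimizer $u$, such that $\gamma_h\ge ch^{k-1}$ for small $h$.*

For comparison, an unconstrained quadratic problem with a smooth solution has an energy error $O(h^{2k})$.

**Proof of Theorem 7.** Take $\rho=h^{(k-1)/(k+1)}$, and $g,v$ as in the proof of Theorem 2. We have $g\ge u$ by Jensen's inequality, and $\partial_ig\ge0$. By (2), adding to $v$ an affine function of size $C\rho^s$ puts it in $K$.

The gradients are bounded, so $J(v)-J(u)\le C\|v-u\|_{W^{1,1}}$. This settles $s=k+1$. It also settles $s=1$, since $\nabla u$ has locally bounded variation, which gives $\|\nabla(g-u)\|_{L^1}\le C\rho$.

If $s=2$, the field $G\nabla u-F$ is Lipschitz. An integration by parts gives
$$J(v)-J(u)\le C\|v-u\|_\infty+C\|\nabla(v-u)\|_\infty^2\le C\rho^2 .$$

For the second assertion, use the coordinates of the previous proof. Let $u$ be $e^{x_1}$ plus an affine function, chosen so that $u\in K$. Let $\mu=\chi_1(x_1)\chi(y)$, where $\chi_1\ge0$ is smooth, supported in $[-2,3]$ and equal to $1$ on $[-1,2]$. Take $F=G\nabla u+(0,\nabla_y\mu)$. For convex $v\in H^1$,
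$$\begin{aligned}J(v)-J(u)&=\tfrac12\int\nabla(v-u)\cdot G\nabla(v-u)+\int v\operatorname{tr}\nabla_y^2\mu\\&\ge c\|\nabla(v-u)\|_{L^2}^2+\Phi_0(v;[-1,2]).\end{aligned}$$
Thus $u$ is a minimizer. For $v\in\mathcal C\cap P_k(\mathcal T_h)$, inequality (6) with $\rho=1/(k+1)$ gives
$$c\le C\|\nabla(v-u)\|_{L^2}+Ch^{1-k}\Phi_0(v;[-1,2]).$$
Hence $J(v)-J(u)\ge ch^{k-1}$. □

## 4 Arbitrary meshes

A general mesh need not avoid any direction. It may contain long chains of facets almost parallel to any given hyperplane, and these chains block the transport of Lemma 4. We choose the slope at random, and we go round the obstacles at a succession of scales.

We set $h=N^{-1/d}$ and
$$E_N=\inf\{E(\mathcal T):\ \mathcal T\text{ is a partition with at most }N\text{ cells}\}.$$

**THEOREM 8** *Let $d,k\ge2$ and $(d,k)\ne(2,2)$. For $N$ large enough,*
$$e^{-C\sqrt{\log N}}\,h^r\le E_N\le Ch^r .$$

The proof needs two lemmas. A Borel set is called *$D$-thick* if it is a union of segments of length $D$ parallel to $e_1$. In both lemmas, the constants are independent of $L$, $D$ and the partition.

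### 4.1 The finest scale

**LEMMA 9** *Let $\mathcal T$ have at most $N$ cells, let $L$ be a sufficiently large integer, and let $D\le L^{-4}h$. Cut $[0,1]^n$ into cubes $Q$ of side $1/L$. There are $D$-thick sets $B(Q)$, whose mean measure over $Q$ is at most $C/L$, such that*
$$|\Delta_D^{k+1}v(x)|\le C\sum_{i=0}^{k+1}\omega_{CLD}(x+iDe_1)$$
*for all $a\in Q$, $x\in S_a([-1,2],2)\setminus B(Q)$ and $v\in\mathcal C\cap P_k(\mathcal T)$.*

**Proof of Lemma 9.** *Construction of the sets.* The cells of diameter less than $h/L$ have total volume at most $N(h/L)^d=L^{-d}$. We discard them.

In the closure of each other cell $T$, choose a longest segment, with midpoint $c_T$ and unit direction $\nu_T$. Call $c_T+(1-2/L)(\overline T-c_T)$ the *core* of $T$. The core misses a fraction at most $2d/L$ of the volume of $T$. By convexity, each of its points $z$ satisfies
$$z+[-hL^{-2},hL^{-2}]\,\nu_T\subset\overline T .\tag{7}$$

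Say that $T$ is *transversal* to $Q$ if $|t_a(\nu_T)|\ge1/L$ for all $a\in Q$. Write $\nu_T=(\nu_1,\nu')$. The cubes $Q$ for which transversality fails lie in
$$\{a\in[0,1]^n:\ |\nu_1-a\cdot\nu'|\le(1+\sqrt n)/L\}.$$
This set is empty if $|\nu'|\le1/(4\sqrt n)$, and has measure at most $C/L$ otherwise.

Let $U(Q)$ be the union of the cores of the cells transversal to $Q$. The three estimates above show that the mean of $|\Omega\setminus U(Q)|$ is at most $C/L$. Take a cubic grid of step $D$, and let $B(Q)$ be the union of its closed cubes contained in $\Omega\setminus U(Q)$.

*The estimate.* If $x\notin B(Q)$, there is a point $z$ with $|z-x|\le\sqrt d\,D$ in the core of a transversal cell $T$. For $0\le\lambda\le(k+1)D$, put $x_\lambda=x+\lambda e_1$. Let $z_\lambda$ be the point of the line $z+\mathbb R\nu_T$ such that $t_a(z_\lambda)=t_a(x_\lambda)$.

This point depends affinely on $\lambda$, and $|z_\lambda-z|\le CLD$. So $z_\lambda\in\overline T$ by (7). Moreover $z_\lambda-x_\lambda=\sigma_a\zeta_\lambda$ with $|\zeta_\lambda|\le CLD$.

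Let $P$ be the polynomial equal to $v$ on $T$. Then
$$q(\lambda)=P(z_\lambda)+\nabla P(z_\lambda)\cdot(x_\lambda-z_\lambda)$$
is a polynomial of degree at most $k$ in $\lambda$. Since $\nabla P(z_\lambda)$ is a subgradient of $v$ at $z_\lambda$,
$$0\le v(x_\lambda)-q(\lambda)\le g(0)-2g(1)+g(2),\qquad\text{where }g(\tau)=v(x_\lambda+\tau\sigma_a\zeta_\lambda).$$
Subtract from $g$ a supporting affine function at $0$, so that $g\ge0=g(0)$. The right-hand side is then at most $g(2)+g(-2)-2g(0)\le\omega_{CLD}(x_\lambda)$. The difference of order $k+1$ of $q$ vanishes, and the estimate follows. □

### 4.2 From one scale to the next

Condition (5) involves about $L$ hyperplanes, so a union bound would multiply the measure of the exceptional set by $L$. Averaging over the slope removes this factor.

**LEMMA 10** *Let $L$ be a power of $2^n$. Cut a cube $Q\subset\mathbb R^n$ of side $\delta$ into $L$ cubes $Q'$ of side $\delta'=L^{-1/n}\delta$. Put $D'=LD$ and $X=D'/\delta'$. Let $B$ be $D$-thick, with finite measure. There are $D'$-thick sets $B'(Q')$, whose mean measure over $Q'$ is at most $C_0|B|$, such that (5) holds for all $a\in Q'$ and $x\notin B'(Q')$. The constant $C_0\ge2$ depends only on $d$ and $k$.*

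**Proof of Lemma 10.** Fix a Schwartz function $\kappa\ge0$ on $\mathbb R$, with $\kappa\ge1$ on $[-1,1]$ and with Fourier transform supported in $[-1,1]$. Let
$$g(x)=\int1_B(x-\tau De_1)\,\kappa(\tau)\,d\tau .$$
Thickness gives $g\ge1_B$. Moreover $\|g\|_2^2\le C|B|$, and $\hat g(\xi_1,\eta)$ is supported in $|\xi_1|\le1/D$. Put
$$g^*_{Q'}(x)=\sup\{|A_{a,X}g(x+\lambda e_1)|:\ a\in Q',\ 0\le\lambda\le(k+1)D'\},$$
and let $B'(Q')=\{g^*_{Q'}>1/4\}$. This set is open and $D'$-thick, and (5) holds outside it. By Chebyshev's inequality, it suffices to prove
$$\frac1L\sum_{Q'}\|g^*_{Q'}\|_2^2\le C\|g\|_2^2 .\tag{8}$$

Write $g=\sum_\tau g_\tau$ with $\tau\in\{D,2D,4D,\dots,D'\}$. Here $\hat g_\tau$ is the restriction of $\hat g$ to $1/(2\tau)<|\xi_1|\le1/\tau$ if $\tau<D'$, and to $|\xi_1|\le1/D'$ if $\tau=D'$. The operator $A_{a,X}$ has the Fourier multiplier $\hat\psi(X(\xi_1a+\eta))$. In particular, $A_{a,X}g_\tau(x)$ is smooth in $(x,a)$.

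The parameter set $[0,(k+1)D']\times Q'$ is tiled by $(k+1)(D'/\tau)^d$ boxes, with side $\tau$ in $\lambda$ and $\tau/X$ in $a$. On each box we apply the Sobolev inequality, with the rescaled derivatives $\tilde\partial=(\tau\partial_{x_1},\tau X^{-1}\partial_a)$. We then sum over the boxes, integrate in $x$ and average over $Q'$. This gives
$$\frac1L\sum_{Q'}\|(g_\tau)^*_{Q'}\|_2^2\le C\Big(\frac{D'}\tau\Big)^d\sum_{|\alpha|\le d}\frac1{|Q|}\int_Q\|\tilde\partial^\alpha A_{a,X}g_\tau\|_2^2\,da .\tag{9}$$

Since $\tau|\xi_1|\le1$, the multiplier of $\tilde\partial^\alpha A_{a,X}$ is bounded by $|(\partial^{\alpha'}\hat\psi)(X(\xi_1a+\eta))|$, where $\alpha'$ is the part of $\alpha$ acting on $a$. A change of variable shows that
$$\frac1{|Q|}\int_Q|(\partial^{\alpha'}\hat\psi)(X(\xi_1a+\eta))|^2\,da\le C\min\{1,(X\delta|\xi_1|)^{-n}\}.$$

We now use Plancherel's theorem and $X\delta=L^{1/n}D'$. For $\tau=D'$, the right-hand side of (9) is at most $C\|g\|_2^2$. For $\tau<D'$, it is at most
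$$C\Big(\frac{D'}\tau\Big)^d\,\frac1L\Big(\frac\tau{D'}\Big)^n\|g\|_2^2=C\,\frac D\tau\,\|g\|_2^2 .$$
The square roots of these bounds have sum at most $C\|g\|_2$, which proves (8). □

### 4.3 Proof of Theorem 8

For the upper bound, apply Theorem 2 to a Freudenthal mesh of a cube containing $\Omega$, and intersect its cells with $\Omega$. For the lower bound, let $\mathcal T$ have at most $N$ cells.

*The scales.* Fix $b_0>0$ with $b_0^2>2\log C_0$. Let $L$ be a power of $2^n$ with
$$b_0\sqrt{\log N}\le\log L\le2b_0\sqrt{\log N}.$$
Set $\Gamma=L^{5k+5}$, and define $\rho$ by $\Gamma\rho^{k+1-m}=h^{k-1}$. Since $\Gamma=N^{o(1)}$, we have $h\le\rho\le1/(k+1)$ for large $N$.

Choose the integer $q$ such that $D_0=L^{-q}\rho$ lies in $(L^{-5}h,L^{-4}h]$. Then $q\le5+\log N/\log L$, and so, for large $N$,
$$2^q\le C_0^q\le L^{1/2}.\tag{10}$$

For $0\le j\le q$, let
$$D_j=L^jD_0,\qquad\delta_j=L^{-1-j/n},\qquad X_j=D_j/\delta_j .$$
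At each step, $X_j^2/D_j^{k+1}$ is multiplied by $L^{2/n-(k-1)}$. This factor is at most $1$, because $(d-1)(k-1)\ge2$. It is here that we use $(d,k)\ne(2,2)$. Therefore
$$X_j^2D_j^{-k-1}\le L^2D_0^{1-k}\le L^{5k}h^{1-k}.\tag{11}$$
In particular $X_q^2\le L^{5k}/\Gamma=L^{-5}$, so that $\sum_jX_j$ tends to $0$.

*The slope.* Lemma 9 attaches a $D_0$-thick set to each cube of slopes of side $\delta_0$. Applying Lemma 10 repeatedly, we attach a $D_j$-thick set to each cube of side $\delta_j$. By (10), the mean measure of the sets of generation $q$ is at most $CC_0^q/L\le CL^{-1/2}$.

Choose a cube of generation $q$ whose set has measure at most this mean, and a slope $a$ in this cube. Let $B_0,\dots,B_q$ be the sets attached to its ancestors and to itself. They depend on the partition, but not on $v$.

*The recursion.* Let $I\subset[-1,1]$ and $v\in\mathcal C\cap P_k(\mathcal T)$. Put
$$I_j=I+[0,(k+1)(\rho-D_j)],\qquad R_j=1+\sum_{i>j}X_i,\qquad\Phi=\Phi_a\big(v;I+[0,(k+1)\rho]\big),$$
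$$\varepsilon_j=D_j^{-k-1}\int_{S_a(I_j,R_j)\setminus B_j}|\Delta_{D_j}^{k+1}v| .$$
Lemmas 9 and 3 give $\varepsilon_0\le CX_0^2D_0^{-k-1}\Phi$. Lemma 4, with $D=D_j$ and $X=X_{j+1}\le L^2X_j$, gives
$$\varepsilon_{j+1}\le2\varepsilon_j+CL^4X_j^2D_j^{-k-1}\Phi .$$
By (10) and (11),
$$\varepsilon_q\le C2^qL^{5k+4}h^{1-k}\Phi\le\Gamma h^{1-k}\Phi .$$
This is (6) with $B=B_q$, whose measure tends to $0$. Lemma 5 yields $E(\mathcal T)\ge c\rho^{s-m}\ge ch^r/\Gamma$. □

### 4.4 Quadratic elements in the plane

**THEOREM 11** *Let $d=k=2$, $s\in\{1,2\}$ and $m=0$. For $N$ large enough,*
$$e^{-C\sqrt{\log N}}\,h^{s/2}\le E_N\le C(\log N)^2\,h^{s/2}.$$

**Proof of Theorem 11.** Since $P_2\subset P_3$, the lower bound follows from Theorem 8 with $k=3$.

For the upper bound, let $H$ be small and put $\varepsilon=H^s$. We construct $O(H^{-2}\log(1/H))$ lines with the following property: every $u\in\mathcal C_s$ is, on $\Omega$, within $C\varepsilon\log(1/\varepsilon)$ of a convex function which is affine between these lines. They cut $\Omega$ into $O(H^{-4}\log^2(1/H))$ cells, so this suffices.

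*Smoothing.* Let $w^*$ be the Legendre transform of $w=u+\varepsilon\sqrt{1+|x|^2}$, and set
$$g(x)=|x|^2+\log\int_{\mathbb R^2}\exp\Big(\frac{\xi\cdot x-w^*(\xi)}\varepsilon\Big)d\xi .$$
The function $\xi\cdot x-w^*(\xi)$ has maximum $w(x)$. It is at least $u(x)-\varepsilon|x|$ on the disc of radius $\varepsilon$ around a subgradient of $u$ at $x$. If $s=1$, it is $-\infty$ for $|\xi|>2$. If $s=2$, it is $\frac12$-strongly concave. In both cases we get $|\varepsilon g-u|\le C\varepsilon\log(1/\varepsilon)$ on $\Omega$.

The matrix $\nabla^2g-2\,\mathrm{Id}$ is the covariance of $\xi/\varepsilon$ under the log-concave probability proportional to the integrand. The bound on the support for $s=1$, and the Brascamp–Lieb variance inequality [5] for $s=2$, give
$$2\,\mathrm{Id}\le\nabla^2g\le6H^{-2}\,\mathrm{Id}.\tag{12}$$

A centred log-concave real variable $Y$ satisfies $|\mathbb EY^3|\le2(\mathbb EY^2)^{3/2}$ [6]. Hence $|\nabla^3g[z,z,z]|\le2(\nabla^2g[z,z])^{3/2}$, that is, $g$ is self-concordant.

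Write $|z|_x^2=z\cdot\nabla^2g(x)z$. Call two matrices $\Sigma,\Sigma'$ *$\lambda$-comparable* if $\lambda^{-1}\Sigma\le\Sigma'\le\lambda\Sigma$. By [13, Theorem 2.1.1], self-concordance implies that
$$\nabla^2g(z)\text{ and }\nabla^2g(x)\text{ are }4\text{-comparable whenever }|z-x|_x\le\tfrac12 .\tag{13}$$

*A stock of points independent of $u$.* Among the symmetric matrices satisfying the bounds (12), choose a maximal set in which no two are $2$-comparable. By compactness and invariance under congruence, each member is $\lambda$-comparable to at most $C(\lambda)$ others.

At most $C\sqrt{\lambda_1/\lambda_2}$ members have eigenvalues of given dyadic sizes $\lambda_1\ge\lambda_2$. Indeed, a rotation of angle $c\sqrt{\lambda_2/\lambda_1}$ changes such a matrix by a factor close to $1$.

To each member $\Sigma$ attach the lattice $\Lambda_\Sigma=\frac1{20}\Sigma^{-1/2}\mathbb Z^2$. It has at most $C\sqrt{\lambda_1\lambda_2}$ points within distance $1$ of $\Omega$. The number of the corresponding pairs $(z,\Sigma)$ is thus at most
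$$C\sum_{\lambda_1,\lambda_2\text{ dyadic}}\lambda_1\le CH^{-2}\log(1/H).$$

*Interpolation.* Let $Z$ be the set of points $z$ which lie in some $\Lambda_\Sigma$ with $\Sigma$ $8$-comparable to $\nabla^2g(z)$. By maximality and (13), every $x$ has a point $z\in Z$ with $|z-x|_x\le1/10$.

Let $v\ge g$ be the lower convex envelope of $g|_Z$. It is piecewise affine with vertices in $Z$, since $Z$ is locally finite and $g$ is superlinear.

Let $\ell$ be one of its pieces, and let $x$ minimize $g-\ell$. Since $g-\ell\ge0$ on $Z$, Taylor's formula and (13) give $(g-\ell)(x)\ge-1/50$. They also give $g-\ell\ge1/32-1/50>0$ on the ellipse $|z-x|_x=1/2$. Therefore $v-g\le1/50$, and the vertices of the piece lie inside this ellipse.

By (13), the two ends $(z,\Sigma)$ and $(z',\Sigma')$ of any edge of $v$ have $C$-comparable matrices and satisfy $(z'-z)\cdot\Sigma(z'-z)\le C$. For each pair $(z,\Sigma)$, only a bounded number of pairs $(z',\Sigma')$ meet these two conditions, which do not involve $u$.

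Draw all the corresponding lines $zz'$, for $z$ within distance $1$ of $\Omega$. They contain all the edges of $v$ which meet $\Omega$, and $\varepsilon v$ is the required approximation. □

## 5 Other local approximations

### 5.1 Spaces of bounded local dimension

The next result uses no polynomial structure. It applies to rational elements, isogeometric spaces and compactly supported meshless bases, as long as a ball of radius $h$ meets a bounded number of supports.

**THEOREM 12** *Let $d,M\ge2$. Let $V$ be a linear space of continuous functions on $\Omega$, whose restriction to each ball of radius $h$ has dimension at most $M$. For $h$ small enough,*
$$\sup_{u\in\mathcal C_1}\ \inf_{v\in\mathcal C\cap V}\|u-v\|_\infty\ge c(M,\Omega)\,h^{1-\frac1{M+2}} .$$

**Proof of Theorem 12.** By restriction to a plane, we may assume $d=2$. Suppose that each function $|t_a-b|$, with $a\in[0,1]$, is within $\varepsilon$ of some $v\in\mathcal C\cap V$. On each line $t_a=\mathrm{const}$, this $v$ is convex and within $\varepsilon$ of a constant. In the unit disc we thus have
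$$|v(x+\sigma_az)-v(x)|\le C\varepsilon|z| .\tag{14}$$

Let $q$ be an integer depending only on $M$, to be chosen below. Set
$$\delta=\frac1{2q},\quad D=\frac{\delta h}{4M},\quad L=\lceil h^{-1/(M+2)}\rceil,\quad\rho=LD,\quad P=2M\rho,\quad X=\frac{P^2}{\delta h}.$$
Then $h\ll P\ll X\ll1$ and $L^MX\le C$. We must prove that $\varepsilon\ge c\rho$, so we may assume $\varepsilon\le2^{-M}\rho$.

*Marked lines.* Fix $a$ and an integer $l$ with $|lP|\le3X$. Let $v$ approximate $|t_a-lP-\rho|$. Then $|\Delta_\rho^Mv(lP,0)|\ge2\rho-2^M\varepsilon\ge\rho$.

By (3), with $M$ in place of $k+1$, there is $\tau\in[lP,lP+P/2]$ with $|\Delta_D^Mv(\tau,0)|\ge\rho L^{-M}$. We *mark* the line $t_a=\tau$ and attach $v$ to it. By (14), on the part $|y|\le2X$ of this line,
$$|\Delta_D^Mv|\ge\rho L^{-M}-C\varepsilon X .\tag{15}$$

*Many marked lines almost meet.* In this step the constants are absolute. Let $U_a$ be the intersection of $W=[-X,X]^2$ with the strips $|t_a-\tau|\le h/4$ around the marked lines of slope $a$. Consecutive values of $\tau$ differ by at least $P/2$ and at most $3P/2$. So $|U_a|/|W|$ is comparable to $h/P$.

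Let $|a-a'|\ge P/X$. A strip of slope $a$ meets in $W$ at most $C|a-a'|X/P$ strips of slope $a'$. Each intersection has area at most $h^2/(4|a-a'|)$. Hence $|U_a\cap U_{a'}|\le C(h/P)^2|W|$.

An interval of length $\delta$ contains at least $P/h$ slopes spaced by $P/X$. Apply the Cauchy–Schwarz inequality to the sum of the corresponding functions $1_{U_a}$. It shows that the union of these $U_a$ covers a fraction at least $c_0$ of $W$, where $c_0>0$ is absolute.

Choose $q>M/c_0$, and use the $q$ intervals $[2i\delta,(2i+1)\delta]$, $0\le i<q$. Some point $x^*$ belongs to $M+1$ of the unions. We obtain marked lines passing within $h/4$ of $x^*$, with slopes $a_0,\dots,a_M$ at least $\delta$ apart and attached functions $v_0,\dots,v_M$.

*A linear relation.* These functions are linearly dependent on the disc of centre $x^*$ and radius $h$. After renumbering, $v_0=\sum_{j\ge1}c_jv_j$ there, with $|c_j|\le1$.

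Let $z_j=\sigma_{a_j}\big(D/(a_j-a_0)\big)$, so that $t_{a_0}(z_j)=D$ and $|z_j|\le h/(2M)$. Take a point $x$ of the marked line of slope $a_0$ within $h/4$ of $x^*$. Apply to the relation, at $x$, the product of the differences with steps $z_1,\dots,z_M$.

By (14), each $v_j$ with $j\ge1$ contributes $O(\varepsilon h)$, while $v_0$ contributes $\Delta_D^Mv_0(x)+O(\varepsilon h)$. Comparing with (15) gives $\rho L^{-M}\le C\varepsilon X$. Therefore $\varepsilon\ge c\rho$. □

### 5.2 Comments on earlier work

The loss of order requires both locality and several variables. In one variable, convex splines satisfy estimates of Jackson type [3]. In several variables, convex polynomials of degree $1/h$ approximate Lipschitz convex functions within $O(h)$ [15]. On a ball, Bondarenko, Prymak and Shevchuk [4] bound this error by the second modulus of smoothness at scale $h$. Theorems 8 and 12 show that these results have no analogue for finite elements of fixed degree with the same number of unknowns.

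For $P_1$ elements, the analysis of [8] was continued in [10]. We know of no earlier lower bound of the present kind for $k\ge2$.

Several of our tools are borrowed.

- Formula (2) follows the approach of [16]. The addition of a multiple of $|x|^2$ to an interpolant is already used in [2]. We claim no novelty for the idea of Theorem 2.
- The Fourier computation in Lemma 10 is the classical smoothing of the Radon transform, used for maximal estimates in [9].
- The smoothing in Theorem 11 is the one behind the entropic barrier [6]. Nets adapted to the local metric of a convex body appear in [1].

## 6 Conclusion

Choné and Le Meur expected their obstruction to persist beyond degree one, and it does so as a loss of order. For Lipschitz and $C^{1,1}$ convex functions in the uniform norm, a standard mesh of size $h$ only resolves the scale $h^{(k-1)/(k+1)}$. No fixed partition into convex cells improves this exponent when $k\ge2$, apart from quadratic elements in the plane. No space of bounded local dimension restores the first order for Lipschitz functions.

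The lower bounds on arbitrary meshes are worst-case bounds, and they do not apply to meshes adapted to the solution. We have not determined whether the factor $e^{-C\sqrt{\log N}}$ can be removed, nor the exact orders for regularities strictly between $2$ and $k+1$. For $d=k=2$ on arbitrary meshes, we have treated only the cases of Theorem 11.

## References

[1] A. Abdelkader and D.M. Mount, Economical Delone sets for approximating convex bodies, *Proc. SWAT* (2018).

[2] N.E. Aguilera and P. Morin, On convex functions and the finite element method, *SIAM J. Numer. Anal.* **47** (2009) 3139–3157.

[3] R.K. Beatson, Convex approximation by splines, *SIAM J. Math. Anal.* **12** (1981) 549–559.

[4] A. Bondarenko, A. Prymak and I. Shevchuk, Convex polynomial approximation on the unit ball, arXiv:2611.21329 (2026).

[5] H.J. Brascamp and E.H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, *J. Funct. Anal.* **22** (1976) 366–389.

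[6] S. Bubeck and R. Eldan, The entropic barrier: exponential families, log-concave geometry, and self-concordance, *Math. Oper. Res.* **44** (2019) 264–276.

[7] G. Carlier, T. Lachand-Robert and B. Maury, A numerical approach to variational problems subject to convexity constraint, *Numer. Math.* **88** (2001) 299–318.

[8] P. Choné and H.V.J. Le Meur, Non-convergence result for conformal approximation of variational problems subject to a convexity constraint, *Numer. Funct. Anal. Optim.* **22** (2001) 529–547.

[9] K.J. Falconer, Continuity properties of k-plane integrals and Besicovitch sets, *Math. Proc. Cambridge Philos. Soc.* **87** (1980) 221–226.

[10] H.V.J. Le Meur, Optimization under convexity constraints: are the finite element discretizations consistent?, arXiv:1309.1433.

[11] Q. Mérigot and É. Oudet, Handling convexity-like constraints in variational problems, *SIAM J. Numer. Anal.* **52** (2014) 2466–2487.

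[12] J.-M. Mirebeau, Adaptive, anisotropic and hierarchical cones of discrete convex functions, *Numer. Math.* **132** (2016) 807–853.

[13] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[14] J.-C. Rochet and P. Choné, Ironing, sweeping, and multidimensional screening, *Econometrica* **66** (1998) 783–826.

[15] A.S. Shvedov, Coconvex approximation of functions of several variables by polynomials, *Mat. Sb.* **115(157)** (1981) 577–589.

[16] G. Wachsmuth, Conforming approximation of convex functions with the finite element method, *Numer. Math.* **137** (2017) 741–772.
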